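\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hred}{H^{\mathrm{red}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Exact Reduction to an Arbitrarily Small Fraction of the Spins for Max-Cut and Spin Glasses on Random Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact spin elimination fits a larger problem on an Ising solver at the price of more complex interactions. We show that, on random graphs of large degree, the gain in capacity can be arbitrarily large. Consider Max-Cut, or any zero-field pairwise model with independent, identically distributed subgaussian couplings of nonnegative mean, on a random regular or Erd\H{o}s--R\'enyi graph with $N$ vertices and degree $\Delta$. For every $\varepsilon>0$ and every sufficiently large fixed $\Delta$, a randomized linear-time compiler produces a Hamiltonian with at most $\varepsilon N$ spins, linearly many terms, and interaction order independent of $N$. Each reduced configuration decodes locally to an original configuration of equal energy. With probability tending to one, every ground state is among the decoded configurations. Removing spins one at a time under a fixed neighbour cap eliminates only a fraction $O(\Delta^{-1/2})$ on the same regular graphs; our compiler instead replaces the original spins by new ones. The main step shows that a near-optimal algorithm for a Gaussian spin glass, run on slightly perturbed couplings, returns each exact ground state with a probability whose exponential decay rate is small. The proof also uses the recent theorem that the zero-temperature Parisi measure has full support. The required degree and order are large, and we make no claim of practical speedup.
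\end{abstract}

\section{Introduction}

An Ising solver searches for a minimum of a polynomial
\begin{equation}
H(s)=\sum_{S\subseteq[N],\ |S|\le k}c_S\prod_{i\in S}s_i,\qquad s\in\{\pm1\}^N .
\end{equation}
We call $k$ the interaction order and write $E_0=\min H$. A solver holds a limited number of spins, so it is useful to replace $H$ by a Hamiltonian on fewer spins from which a ground state can be recovered.

Berloff~\cite{berloff} studies this exchange of spin count for interaction complexity. Her compiler minimizes over single spins, expands the resulting interactions in the Walsh basis, and records how to restore each spin. The elementary step goes back to pseudo-Boolean optimization, bucket elimination and spin-glass reduction~\cite{boros,dechter,boettcher}. She proves that a third of the spins can be removed from zero-field models on connected cubic graphs other than $K_4$, with pairwise output. Her experiments on random regular graphs show that the benefit fades near degree seven or eight.

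Some loss at high degree is unavoidable for that method. The eliminated spins must induce a graph of small treewidth, and such sets are small in a random graph of large degree. Constructions based on independent sets and induced forests reach a fraction of order $\log\Delta/\Delta$~\cite{hpt,golovnev}. Other exact reductions merge spins whose relative signs can be certified~\cite{fasthare,mao}; their effect depends on finding such certificates. We ask whether the loss belongs to the problem or only to the method. How few spins suffice if the compiler must be fast and the interaction order must stay bounded as $N$ grows?

We prove that any fixed fraction $\varepsilon$ suffices, with high probability, on random regular and Erd\H{o}s--R\'enyi graphs of sufficiently large fixed degree. The couplings may follow any subgaussian law of nonnegative mean, which includes Gaussian spin glasses, $\pm J$ spin glasses and unweighted Max-Cut. The reduced spins are new variables. They select the random choices of a local algorithm and repair a small number of its outputs.

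The closest earlier results concern approximation. Building on work of Subag~\cite{subag}, Montanari~\cite{montanari} and El Alaoui, Montanari and Sellke~\cite{ams} found near-optimal states of the Sherrington--Kirkpatrick (SK) model under a no-overlap-gap assumption. The method extends to cuts of regular graphs of large degree~\cite{amslocal}, whose optimal value was determined by Dembo, Montanari and Sen~\cite{dms}. The assumption has now been established in preprints of Lopatto~\cite{lopatto}, Chen~\cite{chen} and OpenAI~\cite{openai}, and Herman et al.~\cite{herman} give a fully polynomial approximation algorithm for the SK model. These algorithms return some state of low energy, which may be far from every ground state. An exact reduction has to represent the ground state itself without first finding it. Recently reported subexponential algorithms for sparse instances (see~\cite{majdoddin}) concern a different resource, the total running time. Here all work outside the solver takes linear time.

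Our main tool connects the approximate and exact problems. For a class of Gaussian models that includes the SK model and all bounded-degree models with equal variances, suppose an algorithm has mean excess energy at most $\delta N$. We show that adding noise to its input makes it return each ground state, up to exact symmetries, with probability at least $\exp(-C\delta^{1/12}N)$ on almost all instances. Paturi and Pudl\'ak~\cite{pp} showed how hashing converts such a success probability into a circuit with few inputs. We need a version in which each output reads only a bounded number of inputs, since this is what bounds the interaction order.

The Results state the reduction theorem, prove the passage from approximate to exact optimization, transfer it to sparse graphs, and build the reduced Hamiltonian. The Methods state the facts imported from spin-glass theory and prove four supporting lemmas.

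\section{Results}

\subsection{Reduction to a small fraction of the spins}

Let $G$ be a uniformly random simple $\Delta$-regular graph on $[N]$, or the Erd\H{o}s--R\'enyi graph $G(N,\Delta/N)$. Draw independent couplings $w_{ij}$ from a fixed subgaussian law with mean $\bar w\ge0$, scaled to have second moment one. Set
\begin{equation}\label{eq:model}
H(s)=\frac1{\sqrt\Delta}\sum_{\{i,j\}\in E(G)}w_{ij}s_is_j .
\end{equation}
Max-Cut is the case $w_{ij}=1$. A configuration is \emph{$\delta$-optimal} if its energy is at most $E_0+\delta N$. ``With high probability'' refers to $N\to\infty$ with all other parameters fixed. Operations on real numbers and draws from fixed distributions have unit cost. We write $|\cdot|$ for the Euclidean norm and $d_{\mathrm H}$ for Hamming distance.

\begin{theorem}[Unbounded capacity gain]\label{thm:main}
Fix a coupling law as above and $\varepsilon\in(0,1)$. There are $\delta>0$ and $\Delta_0$ such that, for every fixed $\Delta\ge\Delta_0$, there are an integer $k$ and a randomized compiler with the following properties for large $N$. Given the Hamiltonian~\eqref{eq:model}, it uses $O(N+|E(G)|)$ expected operations and returns a Hamiltonian $\Hred$ on $M\le\varepsilon N$ spins and a recovery map $\mathcal L:\{\pm1\}^M\to\{\pm1\}^N$ such that:
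\begin{enumerate}
\item[(i)] $\Hred$ has order at most $k$ and $O(|E(G)|)$ terms, and each coordinate of $\mathcal L$ depends on at most $k$ reduced spins;
\item[(ii)] $\Hred(y)=H(\mathcal L(y))$ for every $y$;
\item[(iii)] with high probability over the instance and the compiler, the image of $\mathcal L$ contains every $\delta$-optimal configuration of $H$.
\end{enumerate}
On the event in (iii), $\min\Hred=E_0$, and $\mathcal L$ maps the ground states of $\Hred$ onto those of $H$.
\end{theorem}

The proof is completed in Section~\ref{sec:compile}. For comparison, we record a standard obstruction to removing spins one at a time. As in~\cite{berloff}, neighbours are counted in the fill graph, where each elimination joins all neighbours of the removed spin.

\begin{proposition}[Limit of single-spin elimination]
Fix $\Delta\ge3$. With high probability, every elimination sequence on a random $\Delta$-regular graph in which each removed spin has at most $d_{\mathrm{cap}}$ neighbours removes at most $6N/\sqrt\Delta+3d_{\mathrm{cap}}+3$ spins.
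\end{proposition}

\begin{proof}
The removed set $U$ induces a graph of treewidth at most $d_{\mathrm{cap}}$. A balanced separator therefore leaves two disjoint sets, each of size at least $|U|/3-d_{\mathrm{cap}}-1$, with no edge between them. With high probability all nontrivial adjacency eigenvalues have modulus at most $2\sqrt\Delta$~\cite{friedman}. The expander mixing lemma then bounds the smaller set by $2N/\sqrt\Delta$.
\end{proof}

Thus, as $\Delta$ grows, capped elimination retains a fraction of the spins tending to one, while the fraction in Theorem~\ref{thm:main} can be made to tend to zero.

\subsection{From approximate to exact optimization}\label{sec:exact}

\emph{Gaussian models.} Consider
\begin{equation}\label{eq:gaussian}
H_g(s)=\sum_\alpha a_\alpha g_\alpha\chi_\alpha(s),\qquad \sum_\alpha a_\alpha^2\le N,
\end{equation}
where the $g_\alpha$ are independent standard Gaussians and each $\chi_\alpha$ is a product of spins, possibly empty. In this subsection we identify configurations on which all the $\chi_\alpha$ agree. The resulting \emph{states} form a group $\Omega$ under coordinatewise multiplication. The gauge transformation $(\tau g)_\alpha=\chi_\alpha(\tau)g_\alpha$ preserves the law of $g$ and satisfies $H_{\tau g}(\tau s)=H_g(s)$~\cite{nishimori}.

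Call the model \emph{$\kappa$-spread} if there is a random set $\mathcal T$ of terms such that the products $(\chi_\alpha(s))_{\alpha\in\mathcal T}$ always determine the state, and $\Prob(\alpha\in\mathcal T)\le\kappa a_\alpha^2$ for every $\alpha$. A model with $m$ terms of variance $N/m$ is $(m/N)$-spread: take all terms. The SK model is $2$-spread: take the edges at a uniformly random vertex.

Let $\mu_{\beta,g}$ be the Gibbs distribution on $\Omega$. Then
\begin{equation}\label{eq:gibbs}
-\log\mu_{\beta,g}(s)=\Lambda_\beta(g)+\beta\bigl(H_g(s)-E_0(g)\bigr),\qquad
\Lambda_\beta(g)=\log\sum_{s\in\Omega}e^{-\beta(H_g(s)-E_0(g))}.
\end{equation}
The usual bound on a maximum of Gaussians gives $0\le-\E E_0\le2N$.

\begin{lemma}[Few states of low energy]\label{lem:entropy}
In a $\kappa$-spread model, $\E\Lambda_\beta\le\kappa N/\sqrt\beta$ for every $\beta>0$.
\end{lemma}

\begin{proof}
The quantity $\Lambda_\beta=-\log\max_s\mu_{\beta,g}(s)$ is at most the entropy of $\mu_{\beta,g}$. A sign with mean $t$ has entropy at most $(\log2)\sqrt{1-t^2}$. Apply subadditivity of entropy to the products in $\mathcal T$ and average over $\mathcal T$. With $\langle\cdot\rangle$ denoting the Gibbs average, this gives
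\[
\Lambda_\beta\le\kappa\log2\sum_\alpha a_\alpha^2\sqrt{1-\langle\chi_\alpha\rangle^2}.
\]
Gaussian integration by parts gives $\beta\sum_\alpha a_\alpha^2\,\E(1-\langle\chi_\alpha\rangle^2)=-\E\langle H_g\rangle\le2N$. The claim follows from the Cauchy--Schwarz inequality and $\sqrt2\log2<1$.
\end{proof}

\emph{Perturbing an algorithm.} Take any randomized algorithm that maps $g$ to a configuration. Its \emph{$\theta$-perturbation} draws a standard Gaussian vector $W$ and a uniform $\tau\in\{\pm1\}^N$. It runs the algorithm on $\tau(\theta g+\sqrt{1-\theta^2}\,W)$ and multiplies the answer by $\tau$.

\begin{theorem}[A perturbed approximation reaches every ground state]\label{thm:exact}
Let the model~\eqref{eq:gaussian} be $\kappa$-spread and let $0<\delta<1$. Suppose the output $s$ of an algorithm satisfies $\E[H_g(s)-E_0(g)]\le\delta N$. Put $\theta=(1-\delta^{1/4})^2$. With probability at least $1-3e^{-\delta^2N/8}$ over $g$, the $\theta$-perturbation returns each $\delta$-optimal state of $H_g$ with probability at least
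\begin{equation}\label{eq:success}
\exp\bigl(-(13\kappa+31)\,\delta^{1/12}N\bigr).
\end{equation}
\end{theorem}

No stability of the algorithm is assumed. The proof fixes a state and varies the couplings. Couplings for which the state is nearly optimal turn out to lie close to couplings for which the perturbed algorithm finds it.

\begin{proof}
Let $K(s\mid g)$ be the output law when only the random gauge is applied. It has the same mean excess energy as the given algorithm, and $K(\tau s\mid\tau g)=K(s\mid g)$. Write $U_rF(g)=\E_W F(rg+\sqrt{1-r^2}\,W)$ and set
\[
\eta=\delta^{1/4},\qquad r=1-\eta,\qquad R(s\mid\cdot)=U_rK(s\mid\cdot),\qquad Q(s\mid\cdot)=U_rR(s\mid\cdot).
\]
Since $U_rU_r=U_\theta$, the output law of the perturbation is $Q$. It has the same gauge symmetry as $K$. Put
\[
\beta=\delta^{-2/3},\qquad h_1=(\kappa+1)\delta^{1/3}N,\qquad h_2=(\kappa+3)\delta^{1/12}N .
\]

\emph{Step 1: the perturbation reproduces unperturbed answers.} Draw $g$ and then $s\sim K(\cdot\mid g)$. Equation~\eqref{eq:gibbs} and Lemma~\ref{lem:entropy} give $\E[-\log\mu_{\beta,g}(s)]\le h_1$.

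Let $\tilde g=rg+\sqrt{1-r^2}\,W$, with $W$ independent of $(g,s)$. The pair $(g,\tilde g)$ is exchangeable, so the law of $s$ given $\tilde g$ is $R(\cdot\mid\tilde g)$. Also $Q(s\mid g)=\E[R(s\mid\tilde g)\mid g,s]$. By Jensen's inequality and the nonnegativity of relative entropy, for every $b>0$,
\[
\E[-\log Q(s\mid g)]\le\E[-\log R(s\mid\tilde g)]\le\E[-\log\mu_{b,\tilde g}(s)].
\]
We have $\E H_{\tilde g}(s)=r\,\E H_g(s)$, so the mean excess energy of $s$ in $H_{\tilde g}$ is at most $\delta N+2\eta N\le3\eta N$. For $b=\eta^{-2/3}$, the last expectation is therefore at most $h_2$. Markov's inequality gives
\begin{equation}\label{eq:half}
\Prob\bigl(\mu_{\beta,g}(s)\ge e^{-4h_1}\text{ and }Q(s\mid g)\ge e^{-4h_2}\bigr)\ge\tfrac12 .
\end{equation}

\emph{Step 2: concentration of the couplings given a state.} Let $\one$ be the all-plus state. Let $\pi$ have density $|\Omega|\,\mu_{\beta,g}(\one)$ with respect to the Gaussian law of $g$. By gauge symmetry, for every Borel set $I\subseteq[0,1]$,
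\begin{equation}\label{eq:plant}
\pi\{g:Q(\one\mid g)\in I\}=\E\sum_{s:\,Q(s\mid g)\in I}\mu_{\beta,g}(s).
\end{equation}
In particular, $\pi$ is a probability measure. Let $\mathcal A=\{g:Q(\one\mid g)\ge e^{-4h_2}\}$. Equations~\eqref{eq:half} and~\eqref{eq:plant} give $\pi(\mathcal A)\ge\frac12e^{-4h_1}$.

The function $g\mapsto\log\mu_{\beta,g}(\one)$ is a linear function minus a log-partition function, and so is concave. The Lebesgue density $p$ of $\pi$ thus satisfies
\[
p\Bigl(\frac{x+y}2\Bigr)\ge e^{|x-y|^2/8}\sqrt{p(x)p(y)} .
\]
As in Maurey's argument~\cite{maurey}, the Pr\'ekopa--Leindler inequality now gives, for every Borel set $\mathcal B$,
\begin{equation}\label{eq:PL}
\pi(\mathcal A)\,\pi(\mathcal B)\le\exp\bigl(-\operatorname{dist}(\mathcal A,\mathcal B)^2/4\bigr).
\end{equation}

\emph{Step 3: the noise absorbs a short displacement.} Since $0\le K\le1$, the Cauchy--Schwarz inequality applied to the ratio of two shifted Gaussian densities gives
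\begin{equation}\label{eq:harnack}
Q(\one\mid x)^2\le Q(\one\mid y)\exp\Bigl(\frac{\theta^2|x-y|^2}{1-\theta^2}\Bigr)\le Q(\one\mid y)\exp\Bigl(\frac{|x-y|^2}{4\eta}\Bigr).
\end{equation}
The first bound is the Gaussian case of Wang's Harnack inequality~\cite{wang}. The second uses $1-r^4\ge4r^4(1-r)$.

Set $v=(5\kappa+7)\delta^{1/3}N$ and $q=\exp(-8h_2-v/\eta)$. Then $q$ equals the bound~\eqref{eq:success}. By~\eqref{eq:harnack}, the set $\mathcal B=\{g:Q(\one\mid g)<q\}$ has squared distance at least $4v$ from $\mathcal A$. Hence $\pi(\mathcal B)\le2e^{4h_1-v}$ by~\eqref{eq:PL}.

Put $u=(\kappa+2)\delta^{1/3}N$. By~\eqref{eq:plant} and Markov's inequality, the probability that some state has both $\mu_{\beta,g}(s)\ge e^{-u}$ and $Q(s\mid g)<q$ is at most
\[
2e^{u+4h_1-v}=2e^{-\delta^{1/3}N}.
\]
Finally, $\Lambda_\beta$ is $2\beta\sqrt N$-Lipschitz in $g$. Gaussian concentration and Lemma~\ref{lem:entropy} give $\Lambda_\beta\le h_1$ except with probability $e^{-\delta^2N/8}$. When $\Lambda_\beta\le h_1$, every $\delta$-optimal state has $\mu_{\beta,g}(s)\ge e^{-u}$ by~\eqref{eq:gibbs}. Adding the two failure probabilities completes the proof.
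\end{proof}

\subsection{Reaching every low-energy state of the fully connected model}\label{sec:dense}

For a symmetric matrix $J$, write $H_J(s)=\frac12s^{\mathsf T}Js$. A \emph{GOE matrix} has independent centred Gaussian entries on and above the diagonal, with variance $1/N$ off the diagonal and $2/N$ on it. In this case $H_J$ is the SK model, its states are the pairs $\pm s$, and $\|J\|_{\mathrm{op}}\le3$ with high probability.

Theorem~\ref{thm:exact} perturbs all the couplings. To obtain a local recovery map, we replace this perturbation by randomness attached to individual spins.

\emph{Recursions.} Give each spin an independent \emph{label} $\omega_i$, consisting of a uniform sign $\tau_i$ and $T$ standard Gaussians $\xi_i^1,\dots,\xi_i^T$. A \emph{recursion} is a list $F=(F_0,\dots,F_T)$ of bounded functions, with $|F_T|\le1$. The function $F_j$ takes a label and $j$ real arguments, and is Lipschitz in those arguments uniformly in the label. Applying the functions coordinatewise, define
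\begin{equation}\label{eq:recursion}
x^j=J\,F_{j-1}(\omega;x^1,\dots,x^{j-1})\quad(1\le j\le T),\qquad O_F(J,\omega)=F_T(\omega;x^1,\dots,x^T).
\end{equation}

\emph{An approximation algorithm.} We use an orthogonalized form of incremental message passing~\cite{montanari,ams}. It is specified by a tolerance $\delta$ and bounded Lipschitz functions $f:\R^T\to[-1,1]$ and $\varphi_j:\R^j\to\R$ for $0\le j<T$, with $\varphi_0=1$.

Start from $u^0=\one$. At step $j=1,\dots,T$, let $q^0,\dots,q^{j-1}$ be the Gram--Schmidt orthonormalization of $u^0,\dots,u^{j-1}$, completed by a fixed rule if these vectors are dependent. Let $\Pi_j$ project onto the span of the $q$'s. Draw a standard Gaussian vector $n^j$ and set
\begin{equation}\label{eq:algorithm}
z^j=-\sqrt N(I-\Pi_j)Jq^{j-1}+\Pi_jn^j,\qquad u^j=\varphi_j(z^1,\dots,z^j)\ \text{ if }j<T.
\end{equation}
The candidate answer is $s=\sgn f(z^1,\dots,z^T)$, with $\sgn0=1$. The run is \emph{accepted} if $\|s-f(z^1,\dots,z^T)\|_1\le\delta N$ and all eigenvalues of the Gram matrix $(u^j\cdot u^l/N)_{0\le j,l<T}$ are at least $1/2$. An accepted run returns $s$. Any other run returns a uniform configuration.

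\begin{lemma}[Near-optimal energy]\label{lem:algorithm}
For every $\delta>0$, one can choose $T$, $f$ and the $\varphi_j$ so that this algorithm has mean excess energy at most $\delta N$ on a GOE matrix, for all large $N$.
\end{lemma}

This form of the known approximation result is proved in Section~\ref{sec:m-algorithm}. It is the only place where the Parisi measure enters.

\begin{proposition}[Covering by recursions]\label{prop:dense}
For every $\rho\in(0,1)$, there are $\delta_1>0$ and a finite family $\mathcal R$ of recursions of a common depth with the following property. With high probability over a GOE matrix $J$, every $\delta_1$-optimal configuration $s$ of $H_J$ has some $F\in\mathcal R$ with
\[
\Prob_\omega\bigl(\|O_F(J,\omega)-s\|_1\le\rho N\bigr)\ge e^{-\rho N}.
\]
\end{proposition}

\begin{proof}
Choose $\delta_1$ with $57\delta_1^{1/12}\le\rho/2$. Apply Lemma~\ref{lem:algorithm} with this tolerance, and then Theorem~\ref{thm:exact} with $\kappa=2$. Fix a matrix $J$ that satisfies the conclusion and has $\|J\|_{\mathrm{op}}\le3$. Fix a $\delta_1$-optimal $s$. The random gauge makes $s$ and $-s$ equally likely, so the perturbed algorithm returns $s$ with probability at least $\frac12e^{-\rho N/2}$. Rejected runs contribute at most $2^{-N}$.

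Multiply every vector of the run by $\tau$ to undo the gauge. The run then follows~\eqref{eq:algorithm} with the matrix $\theta J+\nu W$, where $\nu=\sqrt{1-\theta^2}$ and $W$ is an independent GOE matrix, and with
\begin{equation}\label{eq:gauged}
u^j=\tau\varphi_j(\tau z^1,\dots,\tau z^j).
\end{equation}
Take further independent standard Gaussian vectors $\tilde n^j$ and put
\[
\xi^j=-\sqrt N(I-\Pi_j)Wq^{j-1}+\Pi_j\tilde n^j .
\]
The run sees $W$ only through the vectors $(I-\Pi_j)\xi^j$. By Gaussian conditioning (Section~\ref{sec:m-algorithm}), the $\xi^j$ are independent standard Gaussian vectors, independent of $\tau$. They therefore define labels with the required law. Moreover,
\[
z^j=-\theta\sqrt NJq^{j-1}+\nu\xi^j+\Pi_j\bigl(\theta\sqrt NJq^{j-1}+n^j-\nu\tilde n^j\bigr).
\]
Except with probability $2Te^{-2N}$, all $n^j$ and $\tilde n^j$ have norm at most $3\sqrt N$. The last term then has norm at most $9\sqrt N$. On an accepted run, this term and $\sqrt Nq^{j-1}$ are combinations of $u^0,\dots,u^{j-1}$ with coefficients of modulus at most $9\sqrt2<13$. Thus
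\begin{equation}\label{eq:coefficients}
z^j=\nu\xi^j+\sum_{l<j}\bigl(c_{jl}Ju^l+c'_{jl}u^l\bigr),\qquad |c_{jl}|,|c'_{jl}|\le13 .
\end{equation}

For any fixed coefficients, \eqref{eq:gauged} and~\eqref{eq:coefficients} define a recursion, with $x^j=Ju^{j-1}$ and output $\tau f(\tau z^1,\dots,\tau z^T)$. The vectors $u^l$ and $Ju^l$ have norm $O(\sqrt N)$. By induction on $j$, changing the coefficients by at most $t$ within $[-13,13]$ changes the output by at most $Ct\sqrt N$ in Euclidean norm. The constant $C$ does not depend on $N$, $J$ or $\omega$.

Let $\mathcal R$ correspond to a finite grid of coefficients, fine enough that this change has $\ell_1$ norm at most $\rho N/2$. With probability at least $\frac14e^{-\rho N/2}$, some $F\in\mathcal R$ then has $\|O_F(J,\omega)-s\|_1\le\delta_1N+\rho N/2\le\rho N$. One member of $\mathcal R$ accounts for at least a fraction $1/|\mathcal R|$ of this probability, which suffices for large $N$.
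\end{proof}

\subsection{Transfer to sparse graphs}\label{sec:sparse}

Max-Cut has neither Gaussian couplings nor gauge symmetry. We reach it by expressing Proposition~\ref{prop:dense} as a bound on a single function of $J$, and showing that this function is insensitive to the law of the entries.

Draw a Poisson number, with mean $\Delta N/2$, of independent uniform pairs $(i,j)\in[N]^2$. Give each pair an independent coupling $w$, and let $A$ be the sum of the matrices $w(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})$. We call $A$ a \emph{Poisson matrix} and put
\begin{equation}\label{eq:poisson}
J=\frac1{\sqrt\Delta}\Bigl(A-\frac{\bar w\Delta}N\one\one^{\mathsf T}\Bigr).
\end{equation}
The entries of $J$ on and above the diagonal are independent and have the same means and variances as those of a GOE matrix.

Call a function of $J$ \emph{smooth} if its first three derivatives in any one such entry are bounded by a constant. Call it \emph{tame} if it is built from smooth functions by a fixed number of layers of the following operations: a fixed linear combination, a maximum or minimum over at most $C^N$ functions, or the operation $(h_\omega)\mapsto-\log\E_\omega e^{-h_\omega}$. All constants must be uniform over the functions involved, and independent of $N$ and $\Delta$.

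\begin{lemma}[Comparison]\label{lem:comparison}
Let $h$ be tame and $\zeta>0$. Let $J$ be given by~\eqref{eq:poisson}, and let $J'$ be an independent GOE matrix. For every sufficiently large fixed $\Delta$, $|h(J)-h(J')|\le\zeta N$ with high probability.
\end{lemma}

The proof is in Section~\ref{sec:m-comparison}. A map from $N$ labels to $\{\pm1\}^N$ is \emph{$L$-local} if each output depends on at most $L$ labels and each label affects at most $L$ outputs.

\begin{proposition}[Covering by local maps]\label{prop:sparse}
For every $\rho\in(0,1)$, there is $\delta_2>0$ such that the following holds for all sufficiently large fixed $\Delta$. From a Poisson matrix one can construct, in linear time, $L$-local maps $\Psi_1,\dots,\Psi_n$, where $L$ and $n$ do not depend on $N$. With high probability, every $\delta_2$-optimal configuration $s$ of $H_J$ has some $l$ with
\[
\Prob_\omega\bigl(d_{\mathrm H}(\Psi_l(\omega),s)\le7\rho N\bigr)\ge e^{-7\rho N}.
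\]
\end{proposition}

\begin{proof}
Take $\delta_1$ and $\mathcal R$ from Proposition~\ref{prop:dense}. Constants $C$ below depend only on $\mathcal R$.

\emph{Step 1: stability.} Call $x=(x^1,\dots,x^T)$ an \emph{$\eta$-solution} of~\eqref{eq:recursion} if $\|x^j-JF_{j-1}(\omega;x)\|_1\le\eta N$ for every $j$. Suppose that
\begin{equation}\label{eq:stable}
\|Jv\|_1\le3\sqrt{N\|v\|_1}+\eta N\qquad\text{for all }v\in[-1,1]^N .
\end{equation}
For two $\eta$-solutions $x,\tilde x$ with the same labels, the errors $\epsilon_j=\|x^j-\tilde x^j\|_1/N$ obey
\[
\epsilon_j\le C\bigl(\eta+\sqrt{\epsilon_1+\dots+\epsilon_{j-1}}\bigr).
\]
We can therefore fix $\eta>0$, independently of $\Delta$, so that their outputs are within $\rho N$ in $\ell_1$ norm for every $F\in\mathcal R$.

For large $\Delta$, the matrix~\eqref{eq:poisson} satisfies~\eqref{eq:stable} with high probability. To see this, apply Lemma~\ref{lem:comparison} with $\zeta=\eta/2$ to
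\[
\max_{\sigma\in\{\pm1\}^N,\ v\in\{0,\pm1\}^N}\Bigl(\sigma^{\mathsf T}Jv-3\sqrt{N\|v\|_1}\Bigr),
\]
which is zero when $\|J\|_{\mathrm{op}}\le3$. Every $v\in[-1,1]^N$ is a convex combination of vectors in $\{0,\pm1\}^N$ with at most $\lceil\|v\|_1\rceil$ nonzero entries, and~\eqref{eq:stable} follows for large $N$.

\emph{Step 2: a tame measure of reachability.} Let $\psi(t)=\sqrt{t^2+\eta^2/4}-\eta/2$, so that $|t|-\eta/2\le\psi(t)\le|t|$ and $\psi\ge0$. Let $\mathcal X$ be the grid of mesh $h$ in $[-1/h,1/h]$. Define
\begin{align*}
V(J;s,F,\omega)&=\min_{x\in\mathcal X^{NT}}\Bigl[\|F_T(\omega;x)-s\|_1+\frac{12\rho}\eta\sum_{j,i}\psi\bigl(x^j_i-(JF_{j-1}(\omega;x))_i\bigr)\Bigr],\\
D(J,s)&=\min_{F\in\mathcal R}\Bigl[-\log\E_\omega e^{-V(J;s,F,\omega)}\Bigr],\\
\Gamma(J)&=\max_s\Bigl[\frac{\delta_1}3D(J,s)-H_J(s)\Bigr]+\min_sH_J(s).
\end{align*}
For fixed $x$, one entry of $J$ occurs in at most $2T$ of the terms $\psi(\cdot)$, with bounded coefficients. Hence $\Gamma$ is tame.

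Suppose $\|J\|_{\mathrm{op}}\le3$. The exact solution of~\eqref{eq:recursion} has $|x^j|^2\le CN$, so rounding it to $\mathcal X$ moves it by at most $ChN$ in $\ell_1$ norm. The rounded point is a $C\sqrt h$-solution. Fix $h$ small enough that this implies
\[
V(J;s,F,\omega)\le\|O_F(J,\omega)-s\|_1+\rho N .
\]
For a GOE matrix we then have, with high probability, $D\le3N$ for every $s$ and $D\le3\rho N$ for every $\delta_1$-optimal $s$. The second bound is Proposition~\ref{prop:dense}. Treating $\delta_1$-optimal and other configurations separately gives $\Gamma\le\delta_1\rho N$.

By Lemma~\ref{lem:comparison}, the matrix~\eqref{eq:poisson} has $\Gamma(J)\le\frac43\delta_1\rho N$ with high probability once $\Delta$ is large. Put $\delta_2=\delta_1\rho/3$. Every $\delta_2$-optimal $s$ then has $D(J,s)\le5\rho N$. For a minimizing $F$ and large $N$,
\begin{equation}\label{eq:reach}
\Prob_\omega(V\le6\rho N)\ge e^{-5\rho N}-e^{-6\rho N}\ge e^{-6\rho N}.
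\end{equation}
When $V\le6\rho N$, the minimizing $x$ is an $\eta$-solution whose output is within $6\rho N$ of $s$.

\emph{Step 3: a local solution.} Delete every edge that meets a vertex of degree greater than $2\Delta$, and let $A^\circ$ be the remaining matrix. For $F\in\mathcal R$ and numbers $t_1,\dots,t_T$, consider
\begin{equation}\label{eq:local}
x^j=\Delta^{-1/2}A^\circ F_{j-1}(\omega;x)-t_j\one,\qquad \Psi(\omega)=\sgn F_T(\omega;x).
\end{equation}
This map is $L$-local with $L=(2\Delta+1)^T$. Let the $\Psi_l$ be all such maps with each $t_j$ on a grid of mesh $\eta/2$ in $[-C\sqrt\Delta,C\sqrt\Delta]$.

The degrees are asymptotically Poisson with mean $\Delta$. By the law of large numbers, the deleted couplings have total modulus at most $e^{-c\Delta}N$ with high probability, for some $c>0$ and all large $\Delta$. For any $\omega$, choose the $t_j$ successively to be within $\eta/2$ of $\bar w\sqrt\Delta$ times the average coordinate of $F_{j-1}(\omega;x)$. For large $\Delta$, Eq.~\eqref{eq:local} then gives an $\eta$-solution.

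On the event in~\eqref{eq:reach}, Step~1 puts its output within $7\rho N$ of $s$ in $\ell_1$ norm. At most $7\rho N$ signs are therefore wrong. There are boundedly many choices of $(t_j)$, so one of them succeeds with probability at least $e^{-7\rho N}$ for large $N$.
\end{proof}

Proposition~\ref{prop:sparse} covers every near-optimal configuration, so the compiler may build its maps from a nearby instance. The next lemma supplies that instance and is proved in Section~\ref{sec:m-regular}.

\begin{lemma}[A nearby Poisson matrix]\label{lem:regular}
Let $\delta_2>0$, and let $\Delta$ be sufficiently large and fixed. From the instance~\eqref{eq:model} one can generate a matrix $A$ in expected linear time with two properties. Every event of high probability for a Poisson matrix has high probability for $A$. With high probability, every $(\delta_2/2)$-optimal configuration of $H$ is $\delta_2$-optimal for $H_J$, where $J$ is given by~\eqref{eq:poisson}.
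\end{lemma}

\subsection{Building the reduced Hamiltonian}\label{sec:compile}

It remains to generate suitable labels from few spins. Each label will be read from a random table addressed by a bounded number of reduced spins, an arrangement resembling Goldreich's local functions~\cite{goldreich}. This reaches each target up to a small set of errors, which the following lemma repairs (Section~\ref{sec:m-correction}).

\begin{lemma}[Sparse corrections]\label{lem:correction}
For every $\epsilon\in(0,1)$, there are $\alpha>0$ and a randomized linear-time construction of a map $\mathcal C:\{\pm1\}^{2\lceil\epsilon N\rceil}\to\{\pm1\}^N$ in which each output depends on $16$ inputs. With high probability, its image contains every vector with at most $2\alpha N$ negative entries.
\end{lemma}

\begin{proposition}[Local recovery from few spins]\label{prop:compile}
Fix $\epsilon\in(0,1)$ and integers $L,n$, and take $\alpha$ from Lemma~\ref{lem:correction}. Let $\Psi_1,\dots,\Psi_n$ be $L$-local maps of independent, identically distributed labels. Consider at most $2^N$ target sets $S\subseteq\{\pm1\}^N$, each of which has some $l$ with
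\[
\Prob_\omega\bigl(d_{\mathrm H}(\Psi_l(\omega),S)\le\alpha N\bigr)\ge e^{-\epsilon N}.
\]
Without knowing the targets, one can draw a map $\mathcal L:\{\pm1\}^M\to\{\pm1\}^N$ with $M\le10\epsilon N+O(1)$, in which each output depends on $O(1)$ inputs. With high probability, its image meets every target. The implied constants depend only on $\epsilon$, $L$ and $n$.
\end{proposition}

\begin{proof}
Put $t=\alpha/(4L)$, $b=e^{\epsilon/t}$ and $M_1=\lceil8\epsilon N\rceil$. Choose an integer $d$ with $b(3/4)^d\le t^2$. For each site $i$, draw $d$ independent uniform indices in $[M_1]$ and a table of $2^d$ independent labels. For $y\in\{\pm1\}^{M_1}$, let $\omega_i(y)$ be the entry addressed by those $d$ coordinates of $y$. For fixed $y$, the vector $\omega(y)$ has the product law of the labels.

Fix a target, and let $\mathcal E$ be the event in the hypothesis. We claim that
\begin{equation}\label{eq:hit}
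\Prob\Bigl(\min_yd_{\mathrm H}(\omega(y),\mathcal E)>4tN\Bigr)\le e^{-2t^2N}.
\end{equation}

\emph{Fixing the influential labels.} We use the device of~\cite{coretti}. For $I\subseteq[N]$ and values $x$ of the labels in $I$, let $p(I,x)$ be the probability of $\mathcal E$ with those labels fixed. Choose $(I,x)$ so that $b^{-|I|}p(I,x)$ is at least half its supremum, and write $p=p(I,x)$. Comparison with the empty set gives $b^{-|I|}p\ge\frac12e^{-\epsilon N}$. Hence $p\ge\frac12e^{-\epsilon N}$, and $|I|\le2tN$ for large $N$.

Let $\mathcal E'$ consist of the label vectors that belong to $\mathcal E$ after their coordinates in $I$ are replaced by $x$. It has probability $p$, and each of its points is within distance $2tN$ of $\mathcal E$. By the choice of $(I,x)$, fixing any $j$ labels raises the probability of $\mathcal E'$ to at most $2b^jp$.

\emph{A second moment.} Let $Z$ count the $y$ with $\omega(y)\in\mathcal E'$, so that $\E Z=2^{M_1}p$. Suppose $d_{\mathrm H}(y,y')\ge M_1/4$. Each site then reads the same entry for $y$ and $y'$ with probability at most $(3/4)^d$, independently across sites. Different entries are independent, so both vectors lie in $\mathcal E'$ with probability at most
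\[
2p^2\bigl(1+b(3/4)^d\bigr)^N\le2p^2e^{t^2N}.
\]
By Hoeffding's inequality, the remaining pairs form a fraction at most $e^{-M_1/8}\le2p$ of all pairs. Each contributes at most $p$. Therefore
\[
\Prob(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac14e^{-t^2N}.
\]

\emph{Concentration.} We strengthen this bound by Frieze's method~\cite{frieze}. The variable $Y=\min_yd_{\mathrm H}(\omega(y),\mathcal E')$ changes by at most one when the indices and table of one site are changed. The bounded-differences inequality gives $\Prob(Y=0)\le\exp(-2(\E Y)^2/N)$, so $\E Y\le tN$ for large $N$. A second application gives $\Prob(Y>2tN)\le e^{-2t^2N}$. This proves~\eqref{eq:hit}.

\emph{Covering all targets.} Draw $\lceil t^{-2}\rceil$ independent copies $\omega^{(c)}(\cdot)$ of the construction. All copies fail for a given target with probability at most $e^{-2N}$. By a union bound, with high probability every target has some $l,c,y$ for which $\Psi_l(\omega^{(c)}(y))$ is within distance $\alpha N+4tLN=2\alpha N$ of it. Define
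\[
\mathcal L(l,c,y,y')=\Psi_l\bigl(\omega^{(c)}(y)\bigr)\,\mathcal C(y'),
\]
where the product is coordinatewise and a bounded number of spins select $(l,c)$. Lemma~\ref{lem:correction} shows that the image meets every target with high probability. Each output depends on the selector spins, on $16$ coordinates of $y'$, and on at most $nLd\lceil t^{-2}\rceil$ coordinates of $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\epsilon=\varepsilon/11$, take $\alpha$ from Lemma~\ref{lem:correction}, and set $\rho=\min(\alpha,\epsilon)/7$. Take $\delta_2$ from Proposition~\ref{prop:sparse}, put $\delta=\delta_2/2$, and let $\Delta$ be large.

The compiler generates $A$ by Lemma~\ref{lem:regular}, forms the maps~\eqref{eq:local}, and draws $\mathcal L$ by Proposition~\ref{prop:compile}. With high probability, each $\delta$-optimal configuration of $H$ is an admissible one-point target. This proves (iii), and $M\le\varepsilon N$ for large $N$. Define
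\begin{equation}\label{eq:reduced}
\Hred(y)=\frac1{\sqrt\Delta}\sum_{\{i,j\}\in E(G)}w_{ij}\,\mathcal L_i(y)\mathcal L_j(y),
\end{equation}
using the original graph and couplings. This gives (ii).

Each product in~\eqref{eq:reduced} depends on at most $k$ reduced spins, with $k$ independent of $N$. Its table, and hence its Walsh expansion into at most $2^k$ terms, can be computed in a bounded number of operations. This proves (i) and the cost bound.
\end{proof}

\subsection{Fixed degree and higher-order inputs}

Theorem~\ref{thm:exact} and Proposition~\ref{prop:compile} need neither large degree nor pairwise interactions. For Gaussian couplings, they turn any energy guarantee for a local algorithm into a capacity guarantee. An algorithm has \emph{radius $R$} if each output spin is a function of the couplings and independent site labels within distance $R$ of it.

\begin{corollary}[Capacity from local approximation]\label{cor:general}
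Fix $k_0,\Delta,R$ and $\delta\in(0,1)$. Consider models~\eqref{eq:gaussian} with $m$ nonconstant terms of variance $N/m$ and order at most $k_0$, with each spin in at most $\Delta$ terms. Suppose an algorithm of radius $R$ has mean excess energy at most $\delta N$. Then there is a randomized reduction to a Hamiltonian of bounded order with $O(N)$ terms and at most
\[
10(13\Delta+31)\,\delta^{1/12}N+O(1)
\]
spins. It uses $O(N)$ operations and evaluations of the local rule. Recovery always preserves energy, and the minimum is preserved with high probability.
\end{corollary}

\begin{proof}
The model is $\Delta$-spread because $m\le\Delta N$. Put $\epsilon=(13\Delta+31)\delta^{1/12}$; there is nothing to prove if $\epsilon\ge1$. Add to each site label its gauge sign and $\Delta$ standard Gaussians, and let each term take its noise variable from its first spin. For fixed $g$, the perturbed algorithm is then an $L$-local map with $L$ independent of $N$. By Theorem~\ref{thm:exact}, the set of ground states is with high probability an admissible target in Proposition~\ref{prop:compile}. Substitute $\mathcal L$ into each term and expand in the Walsh basis.
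\end{proof}

\section{Discussion}

High degree prevents the removal of many individual spins, but on random instances it does not prevent an exact representation with few spins. For the models of Theorem~\ref{thm:main}, the ratio of input size to solver size can exceed any given constant once the degree is large enough. Preprocessing stays linear, and the interaction order does not grow with the input. The recovery map also tolerates changes to the problem: on the event in (iii), its image contains the ground states of every Hamiltonian that differs from $H$ by at most $\delta N/2$ at each configuration.

The guarantee has several limits. It holds with high probability over random instances, and the compiler does not certify that it has succeeded. We do not estimate $\Delta_0$ or $k$, and the construction makes them far too large for present hardware. The selector spins occur in many terms, so the reduced model does not have bounded degree. We also prove nothing about the performance of annealing on $\Hred$.

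Two questions remain close to the experiments of~\cite{berloff}. At degrees three and five, Corollary~\ref{cor:general} would give an arbitrarily small spin fraction for Gaussian couplings if local algorithms were asymptotically optimal there; we do not know whether they are. For diluted models of even order at least four and large degree, local algorithms are known to fall short of the optimum~\cite{cgpr}. Whether such models require a fixed positive fraction of their spins, however large the output order, is left open.

\section{Methods}

\subsection{Results used from spin-glass theory}\label{sec:m-parisi}

For a nonnegative, nondecreasing, right-continuous and integrable function $\gamma$ on $[0,1)$, let $\Phi$ solve
\[
\Phi_t+\tfrac12\bigl(\Phi_{xx}+\gamma(t)\Phi_x^2\bigr)=0,\qquad\Phi(1,x)=|x|.
\]
Fix the $\gamma$ that minimizes $\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt$, and call the minimum $P_*$. We use three results.
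\begin{enumerate}
\item[(a)] For a GOE matrix, $N^{-1}\E\min H_J\to-P_*$~\cite{ac}.
\item[(b)] The function $\Phi$ is continuous, and is even, convex and $1$-Lipschitz in $x$. Its spatial derivatives are bounded on $[0,t]\times\R$ for each $t<1$. Let $B$ be a Brownian motion, and let $dX_t=\gamma(t)\Phi_x(t,X_t)\,dt+dB_t$ with $X_0=0$. Then $\E\Phi_x(t,X_t)^2=t$ for all $t$ in the support of $d\gamma$; see~\cite{chl} and \cite[Section~3.1]{chen}.
\item[(c)] The support of $d\gamma$ is $[0,1)$~\cite[Theorem~1.3]{chen}; see also~\cite{lopatto,openai}.
\end{enumerate}

Put $m_t=\Phi_x(t,X_t)$. By It\^o's formula this is a bounded martingale with $m_0=0$. By (b) and (c), $\E m_t^2=t$ for all $t<1$, so its limit $m_1$ takes values in $\{\pm1\}$. Convexity gives $m_1X_1=|X_1|$. It\^o's formula for $\Phi(t,X_t)$ and the equation for $X$ give, respectively,
\[
\E|X_1|=\Phi(0,0)+\frac12\int_0^1t\gamma(t)\,dt,\qquad
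\E[m_1X_1]=\E[m_1B_1]+\int_0^1t\gamma(t)\,dt .
\]
Consequently $\E[m_1B_1]=P_*$. This is the martingale used in~\cite{ams}.

\subsection{The approximation algorithm}\label{sec:m-algorithm}

\emph{Gaussian conditioning.} We use the following standard argument~\cite{bolthausen}. Let $J$ be a GOE matrix, and define $z^j$ by the first formula in~\eqref{eq:algorithm}. Suppose each orthonormal vector $q^{j-1}$ is determined by $z^1,\dots,z^{j-1}$ and by data independent of $J$ and the $n^l$.

Given the past, assume that the block of $J$ on the range of $I-\Pi_{j-1}$ still has its original Gaussian law. This holds at the start, where $\Pi_0=0$. By rotation invariance, the block splits into three independent parts: the diagonal entry in direction $q^{j-1}$, the vector $(I-\Pi_j)Jq^{j-1}$, and the block on the range of $I-\Pi_j$. Only the second part is revealed, so the assumption persists. It follows that the $z^j$ are independent standard Gaussian vectors, independent of the extra data. The unrevealed parts remain centred. Conditioning on the $z^j$ and the extra data therefore gives
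\begin{equation}\label{eq:conditional}
\E[J\mid z^1,\dots,z^T]=-\frac1{\sqrt N}\sum_{j=1}^T\Bigl(q^{j-1}\bigl((I-\Pi_j)z^j\bigr)^{\mathsf T}+(I-\Pi_j)z^j(q^{j-1})^{\mathsf T}\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:algorithm}]
Let $\zeta=\delta/6$ and $Z_j=\sqrt T(B_{j/T}-B_{(j-1)/T})$. Along powers of two, $\E[m_1\mid Z_1,\dots,Z_T]\to m_1$ in $L^2$. We can thus choose $T\ge\zeta^{-2}$ and $f:\R^T\to[-1,1]$ with $\|f(Z)-m_1\|_{L^2}<\zeta$. By interpolation on a grid, take $f$ to be a finite sum of products of bounded, continuous, piecewise linear functions of single coordinates.

Let $f_j=\E[f\mid Z_1,\dots,Z_j]-\E[f\mid Z_1,\dots,Z_{j-1}]$. We may assume that no $f_j$ vanishes: mix $f$ with a small generic multiple of $T^{-1}\sum_j\max(-1,\min(1,Z_j))$. Put $\varphi_j=f_j/\|f_j\|_{L^2}$. The functions $\varphi_0=1,\varphi_1,\dots,\varphi_{T-1}$ are orthonormal. They have the same form as $f$, so they are bounded, Lipschitz, and computable in a bounded number of operations.

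Write $\hat f=\sgn f$. Since $m_1=\pm1$, we have $\|\hat f-f\|_{L^2}\le\zeta$ and $\|\hat f-m_1\|_{L^2}\le2\zeta$. Set
\[
a_j=\E[\hat f\varphi_{j-1}],\qquad b_j=\E[\hat fZ_j]\qquad(1\le j\le T).
\]
Decompose $f-m_1$ into martingale differences in the Brownian filtration. The differences of $f$ are the $f_j$, and those of $m_1$ have norm $T^{-1/2}$. Hence
\[
(\E f)^2+\sum_j\bigl(\|f_j\|_{L^2}-T^{-1/2}\bigr)^2\le\zeta^2 .
\]
By Bessel's inequality, $a$ is within Euclidean distance $2\zeta$ of $(0,T^{-1/2},\dots,T^{-1/2})$, and $|b|\le1$. Also $T^{-1/2}\sum_jb_j=\E[\hat fB_1]\ge P_*-2\zeta$. Therefore
\begin{equation}\label{eq:value}
\sum_ja_jb_j\ge P_*-4\zeta-T^{-1/2}\ge P_*-5\zeta .
\end{equation}

Now run the algorithm. The rows $(z_i^1,\dots,z_i^T)$ are independent copies of $Z$. By the law of large numbers, the Gram matrix tends to the identity and the run is accepted with high probability. For the candidate $s$, we obtain $s\cdot q^{j-1}/\sqrt N\to a_j$ and $s\cdot z^j/N\to b_j$ in $L^2$. Moreover, $\E|\Pi_jz^j|^2=j$. Equation~\eqref{eq:conditional} then gives
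\[
N^{-1}\E H_J(s)\to-\sum_ja_jb_j .
\]
Rejected runs change this mean by $o(1)$, because $\max_s|H_J(s)|/N\le\|J\|_{\mathrm{op}}/2$ is bounded in $L^2$. The lemma follows from~\eqref{eq:value} and result (a).
\end{proof}

\subsection{Comparison of sparse and Gaussian matrices}\label{sec:m-comparison}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
We use Lindeberg's method~\cite{chatterjee}. Let the functions $h_a$ be smooth with a common constant, let $\lambda$ be a finite positive measure, and fix $b\ne0$. The first three derivatives of $b^{-1}\log\int e^{bh_a}\,d\lambda(a)$ are polynomials in $b$ and in tilted averages of products of derivatives of the $h_a$. This function is therefore smooth, with a constant independent of $\lambda$.

With counting measure and $b$ of the appropriate sign, it approximates a maximum or minimum over $C^N$ indices to within $N\log C/|b|$. Replacing all maxima and minima in this way gives a smooth $\tilde h$ with $|h-\tilde h|\le\zeta N/4$ everywhere. Its smoothness constant depends on $\zeta$, but not on $N$ or $\Delta$.

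Replace the entries of $J$ by those of $J'$ one at a time, and expand to second order. The first two moments agree. For $N\ge\Delta$, the third absolute moments are $O(N^{-1}\Delta^{-1/2})$ and $O(N^{-3/2})$. Thus
\[
|\E\tilde h(J)-\E\tilde h(J')|\le C_\zeta\bigl(N\Delta^{-1/2}+N^{1/2}\bigr).
\]
The Efron--Stein inequality bounds both variances by $O(N)$. Taking $\Delta$ large and applying Chebyshev's inequality proves the lemma.
\end{proof}

\subsection{Regular graphs and couplings of positive mean}\label{sec:m-regular}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For $G(N,\Delta/N)$, let $A$ be the input coupling matrix. The Poisson multigraph is simple with probability bounded away from zero. Conditioned on simplicity it is $G(N,\Delta/(N+\Delta))$, whose total variation distance from $G(N,\Delta/N)$ tends to zero. This proves the first property in that case.

For regular graphs we use a rewiring argument in the spirit of~\cite{dms}. Number the half-edges at each vertex at random. The input is then a uniform matching of $\Delta N$ half-edges, conditioned on simplicity. This event has probability bounded away from zero, so we may prove the claims without the conditioning.

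Independently, throw $\Delta N$ balls uniformly into $N$ bins, and let $d_i$ be the counts. With high probability $\|d-\Delta\one\|_1\le2N\sqrt\Delta$. By a rule that depends only on $d$, move $r=\frac12\|d-\Delta\one\|_1$ half-edges to other vertices so that vertex $i$ owns $d_i$ of them. Keep the matching and its couplings. The result has the law of $\Delta N/2$ independent uniform pairs. Add fresh edges or delete random edges to make their number Poisson with mean $\Delta N/2$. With high probability this last step changes all energies by $o(N)$. It produces a Poisson matrix $A$.

Write $\Sigma(s)=\sum_is_i$. Given $d$, the mean change in $\sum_{\{i,j\}}w_{ij}s_is_j$ caused by moving the half-edges is
\[
\bar w\,\frac{(d\cdot s)^2-\Delta^2\Sigma(s)^2}{2(\Delta N-1)} .
\]
Its modulus is at most $3\bar w(\sqrt\Delta|\Sigma(s)|+N)$.

To bound the fluctuation, split each coupling into $\bar w$ and a centred part. For the first part, expose the partners of the $r$ moved half-edges in turn. Switching two pairs changes the sum by at most $8$, so Azuma's inequality applies to these $r$ steps. Given the matching, the second part is a sum of at most $r$ independent centred subgaussian variables. A union bound over $s$ shows that, with high probability, all fluctuations are at most $C\sqrt{Nr}\le CN\Delta^{1/4}$.

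Since $s^{\mathsf T}As/(2\sqrt\Delta)=H_J(s)+\bar w\sqrt\Delta\,\Sigma(s)^2/(2N)$, in both graph models we have, for all $s$,
\[
\Bigl|H(s)-H_J(s)-\frac{\bar w\sqrt\Delta}{2N}\Sigma(s)^2\Bigr|\le3\bar w|\Sigma(s)|+CN\Delta^{-1/4}.
\]
Here $0\le\bar w\le1$. Completing the square gives $H(s)\ge H_J(s)-C'N\Delta^{-1/4}$ for all $s$. If $|\Sigma(s)|\le N^{2/3}$, we also have $H(s)\le H_J(s)+C'N\Delta^{-1/4}$ for large $N$.

For a GOE matrix, gauge symmetry makes the ground state uniform up to sign. The tame function
\[
\min_{|\Sigma(s)|\le N^{2/3}}H_J(s)-\min_sH_J(s)
\]
is therefore zero with high probability. By Lemma~\ref{lem:comparison}, for the matrix~\eqref{eq:poisson} and large $\Delta$, it is at most $\delta_2N/4$ with high probability. Every $(\delta_2/2)$-optimal configuration of $H$ then satisfies
\[
H_J(s)\le\min H_J+\bigl(\tfrac34\delta_2+2C'\Delta^{-1/4}\bigr)N,
\]
which proves the second property for large $\Delta$.
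\end{proof}

\subsection{Storing sparse corrections}\label{sec:m-correction}

\begin{proof}[Proof of Lemma~\ref{lem:correction}]
The construction combines the expander method for storing sets~\cite{bmrv} with the retrieval idea of Bloomier filters~\cite{bloomier}. Let $M_2=\lceil\epsilon N\rceil$. For each $i\in[N]$, choose a uniform set $\mathcal N(i)$ of eight elements of $[M_2]$. Write $\mathcal N(U)=\bigcup_{i\in U}\mathcal N(i)$.

If $|U|=j$ and $|\mathcal N(U)|<5j$, at least $3j$ of the $8j$ choices repeat an earlier choice. The probability that this happens for some $U$ of size $j$ is at most
\[
\Bigl(\frac{eN}j\Bigr)^j2^{8j}\Bigl(\frac{8j}{M_2}\Bigr)^{3j}\le\Bigl(\frac{Cj^2}{\epsilon^3N^2}\Bigr)^j .
\]
For small enough $\alpha$, the sum over $1\le j\le5\alpha N$ tends to zero. We may thus assume $|\mathcal N(U)|\ge5|U|$ whenever $|U|\le5\alpha N$.

Regard the inputs as bit vectors $u,v\in\{0,1\}^{M_2}$. Make output $i$ negative exactly when $u$ equals one throughout $\mathcal N(i)$ and $v$ has odd parity on $\mathcal N(i)$. Given a set $S$ with $|S|\le2\alpha N$, let $u$ be the indicator of $\mathcal N(S)$, and put $U=\{i:\mathcal N(i)\subseteq\mathcal N(S)\}$. Then $S\subseteq U$. Also $|U|\le2|S|$, since a subset of size $2|S|+1$ would have more than $8|S|$ neighbours.

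Every nonempty $U'\subseteq U$ has more than $4|U'|$ neighbours, so some neighbour belongs to exactly one of its members. The parities indexed by $U$ are therefore linearly independent over $\mathrm{GF}(2)$. Choose $v$ to make them odd on $S$ and even on $U\setminus S$. The negative outputs are then exactly those in $S$.
\end{proof}

\end{document}
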